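# Globally Optimal $L_1$-Regularized Nonlinear State Estimation at the Cost of Kalman Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated Kalman smoothers for nonlinear, $L_1$-regularized state estimation cost $O(T)$ per iteration on $T$ time steps, but their guarantees are local. We prove that on noisy data the global minimizer can be computed at the same order of cost. For smooth, uniformly observable models of fixed dimension, our algorithm returns the exact sparsity pattern of the global minimizer, and all of its states to accuracy $\varepsilon$, in $O(T\log\log(1/\varepsilon))$ expected operations. It never returns a wrong answer. The factor $\log\log(1/\varepsilon)$ counts smoother passes, while the entire global search costs $O(T)$ whatever the accuracy. No convexity, stability, small noise, bounded state space, or initial guess is assumed. Without noise, the problem is NP-hard for two-dimensional states and $\varepsilon=1/2$.

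## I. Introduction

Tracking, navigation, and dynamic imaging all require the recovery of a trajectory from noisy data. For a linear Gaussian model, one pass of the Kalman smoother delivers the most probable trajectory. Gao, Tronarp, and Särkkä [1] treated nonlinear models with an added $L_1$ penalty by running the iterated extended Kalman smoother [2] inside a variable splitting method. Each iteration then costs $O(T)$. Two questions remain. Does a number of passes independent of $T$ suffice? And can one reach the global minimizer, by which the estimate is defined?

One route to global optimality is dynamic programming on a grid [3], [4]. Its worst-case cost is polynomial in $1/\varepsilon$, and it controls the objective value rather than the distance to the minimizer. Coarse-to-fine refinement [5] often accelerates it. Semidefinite relaxations can certify optimality [6], [7], provided that they are tight, which is typically proved for small noise [8].

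Another route is to split the horizon into overlapping windows. This requires the global minimizer to forget distant data. Forgetting has been proved under convexity conditions [9], [10] and derived from assumed dissipativity or sensitivity properties [11]. The closest nonconvex results concern randomly kicked Hamilton–Jacobi equations on a torus, where Khanin and Zhang [12] and Iturriaga, Khanin, and Zhang [13] obtained quadratic growth and almost sure exponential convergence. These results do not bound running times. In discrete optimization, randomness is known to isolate optima [14] and, in suitable regimes, to make them local [15].

We show that the noise in the data is enough to answer both questions. The contributions are as follows.

1. We prove that near-optimal trajectories meet frequently and that the number of distinct near-optimal states has a controlled second moment.
2. We give a solver that computes and certifies any one state of the global minimizer, at an expected cost independent of $T$ after preprocessing.
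3. We combine it with smoother passes to solve the whole problem in $O(T\log\log(1/\varepsilon))$ expected operations. The dependence on $T$ is optimal, and the dependence on $\varepsilon$ is that of Newton's method.

Two tools are borrowed: the Alexandrov–Bakelman–Pucci measure estimate [16] and Klartag's use of the logarithmic Laplace transform [17]. Measuring progress by an optimality gap follows [12], [13]. Raising the precision until a certificate appears follows [14].

The remainder of this section states the problem and the main theorem. Section II studies the effect of the noise. Section III presents the single-state solver, and Section IV the full algorithm and its complexity.

We write $|\cdot|$ for the Euclidean norm, $|x|_B^2=\sum_{t\in B}|x_t|^2$, and $\|d\|_H^2=\langle d,Hd\rangle$. Constants $c,C>0$ depend only on the parameters $K,\sigma$ below, and only on $K$ in deterministic statements. An operation is a real arithmetic operation, square root, comparison, or evaluation of a model function or its first two derivatives. Powers of two used as thresholds are regarded as given.

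### A. Problem Formulation

Consider the model
$$x_t=a_t(x_{t-1})+u_t+q_t,\qquad y_t=h_t(x_t)+r_t,\qquad t=1,\dots,T,$$
with $x_t\in\mathbb R^{n}$, recorded inputs $u_t$, and nominal covariances $Q_t,R_t$. We set $a_1=0$, so that $u_1$ and $Q_1$ describe the prior. Put
$$f_t(x)=\begin{bmatrix}Q_t^{-1/2}(x_t-a_t(x_{t-1}))\\ R_t^{-1/2}h_t(x_t)\end{bmatrix},\qquad z_t=\begin{bmatrix}Q_t^{-1/2}u_t\\ R_t^{-1/2}y_t\end{bmatrix}.$$
The problem of [1] is to find a global minimizer $x^\star$ of
$$F(x)=\varphi(x)+\lambda\sum_t\|\Omega_tx_t\|_1,\qquad \varphi(x)=\tfrac12\sum_t|z_t-f_t(x)|^2 .\tag{1}$$
We take $\lambda>0$. The unpenalized problem is the case $\Omega_t=0$.

Fix integers $2\le\nu\le K$, with $\nu\le T$. A *window* $W$ is an interval of at least $\nu$ times in $[1,T]$. When working on $W$, we delete the upper blocks of $f_t$ and $z_t$ at its first time, unless that time is $1$. The terms of (1) with $t\in W$ then define a function $F_W$ of paths on $W$. The *gap* of a path is $\Delta_W(x)=F_W(x)-\min F_W$.

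**Assumption 1 (Regularity).** The first and second derivatives of $a_t,h_t$ are bounded by $K$ and are $K$-Lipschitz. The norms of $Q_t^{\pm1}$, $R_t^{\pm1}$, $\lambda\Omega_t$ and the dimensions of $x_t$, $y_t$, $\Omega_tx_t$ are at most $K$.

Let $\Pi_t$ be fixed coordinate projections, which select the noisy coordinates of $z_t$, and let $v_t=\Pi_tf_t$.

**Assumption 2 (Observability).** On every window $V$ of length $\nu$, all paths satisfy $|x-x'|_V^2\le K|v(x)-v(x')|_V^2$.

**Assumption 3 (Noise).** For some $\sigma>0$ and a possibly random true trajectory $x^\circ$,
$$z_t=\bar z_t+\sigma\Pi_tg_t,\qquad |\bar z_t-f_t(x^\circ)|\le\xi_t .$$
The $\xi_t$ are independent, with $\mathbb E e^{\xi_t^2/K}\le2$. The $g_t$ are independent standard Gaussian vectors, independent of the $\sigma$-field $\mathcal F$ generated by $(x^\circ,\bar z,\xi)$.

These assumptions cover two main cases.

- **Case (a).** The data come from the model with Gaussian noises, and the $h_t$ are uniformly bi-Lipschitz. The dynamics may be unstable, chaotic, or noninvertible.
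- **Case (b).** The recorded inputs also carry Gaussian noise, of any positive variance, as in odometry. Assumption 2 is then uniform incremental observability, and a scalar sensor can suffice. An example is a measured position whose hidden velocity follows any dynamics allowed by Assumption 1.

**Theorem 1 (Global estimation in linear time).** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le1/16$.*

1. *For arbitrary data, if Algorithm 2 halts, then it returns the signs of all entries of all $\Omega_tx^\star_t$ and a path with $\max_t|\hat x_t-x_t^\star|\le\varepsilon$. This holds for every global minimizer $x^\star$.*
2. *Under Assumption 3, $x^\star$ is almost surely unique, and the expected number of operations is at most $CT\log\log(1/\varepsilon)$. Apart from the smoother passes and their tests, it is at most $CT$, uniformly in $\varepsilon$.*

### B. Bounds and Splicing

**Lemma 1 (A priori bounds).** *Let $\bar x$ be any path on $W$, and put $\zeta_s=|z_s-f_s(\bar x)|$. Let $\tilde F$ be $F_W$ with each squared residual coordinate multiplied by a number in $[\frac12,1]$. There is $\theta=\theta(K)\in(0,1)$ such that:*

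*(a) every minimizer $x$ of $\tilde F$ satisfies $|x_t-\bar x_t|^2\le C\sum_{s\in W}\theta^{|s-t|}(1+\zeta_s^2)$;*

*(b) every path $x$ satisfies*
$$\tilde F(x)-\tilde F(\bar x)\ge c\big(|x-\bar x|_W^2+|z-f(x)|_W^2\big)-C\sum_{s\in W}(1+\zeta_s^2).$$

*Proof.* See Appendix A. ∎

In particular, minimizers exist. We write $x^W$ for a minimizer of $F_W$. A *cut* $s$ of $W$ is a pair of times $s,s+1\in W$. Define
$$D_s(d)=K^2(|d_s|^2+|d_{s+1}|^2).$$

**Lemma 2 (Splicing).** *Let $W\subset I$ be windows, $x$ a path on $I$, and $x'$ a path on $W$. Let $J\subset W$ be an interval that, on each side, is either bounded by a cut of $W$ or ends where both $W$ and $I$ end. The path $x''$ equal to $x$ on $J$ and to $x'$ on $W\setminus J$ satisfies*
$$\Delta_W(x'')\le\Delta_W(x')+\Delta_I(x)+\sum_{\text{bounding cuts }s}D_s(x-x').$$

*Proof.* Exchange $x$ and $x'$ on $J$. The sum $F_I(x)+F_W(x')$ changes only at the bounding cuts, each time by
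$$\big\langle x_{s+1}-x'_{s+1},\,Q_{s+1}^{-1}\big(a_{s+1}(x_s)-a_{s+1}(x'_s)\big)\big\rangle\le D_s(x-x').$$
The new path on $I$ costs at least $\min F_I$. ∎

### C. Sign Patterns and the Iterated Smoother

Let $\psi_t=\lambda\|\Omega_t\cdot\|_1$. A *sign cone* $\mathcal C$ is the set of all points at which $\operatorname{sgn}(\Omega_t\cdot)$ takes a given value. On $\mathcal C$, the subdifferential of $\psi_t$ is a fixed polytope $Z_{\mathcal C}$, whose direction space is $(\operatorname{span}\mathcal C)^\perp$. The *cells* $\mathcal C+Z_{\mathcal C}=\operatorname{prox}_{\psi_t}^{-1}(\mathcal C)$ are full-dimensional and partition $\mathbb R^n$. They can be listed in $O(1)$ operations. Put
$$p_t=-\nabla_t\varphi(x^\star),\qquad w_t=x_t^\star+p_t .$$
Optimality gives $x_t^\star=\operatorname{prox}_{\psi_t}(w_t)$, so the cell of $w_t$ determines the signs. Let $\kappa_t$ be the distance from $w_t$ to the cell boundaries, and let $L_t$ be the span of the sign cone of $x^\star_t$. If $d\in L_t$ and $|d|<\kappa_t$, then $x_t^\star+d$ lies in that same cone.

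Once the signs are known, $x^\star$ is a stationary point on $\bigoplus_tL_t$ of the known smooth function
$$G(x)=\varphi(x)+\lambda\sum_t\langle\operatorname{sgn}(\Omega_tx_t^\star),\Omega_tx_t\rangle .$$
Its Hessian is block tridiagonal, with off-diagonal blocks of norm at most $K^2$. A Newton step is therefore one forward–backward elimination, that is, one smoother pass [18], [19].

## II. Effect of the Noise on the Cost Function

From now on, all probabilistic statements are under Assumptions 1–3.

### A. Quadratic Growth

For windows $B\subset W$ and $0<\mu\le\frac12$, call $B$ *$\mu$-good in $W$* if
$$\Delta_W(x)\ge\frac{\mu}{4K}|x-x^W|_B^2\quad\text{for all paths }x.\tag{2}$$
This forces all minimizers to agree on $B$, so the choice of $x^W$ does not matter.

**Lemma 3 (Growth).** *We have*
$$\mathbb P(B\text{ is }\mu\text{-good in }W\mid\mathcal F)\ge\exp\Big(-C\mu\sum_{t\in B}\sum_{s\in W}\theta^{|s-t|}(1+\xi_s^2)\Big).$$
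*The mean of the right side is at least $e^{-C\mu|B|}$.*

*Proof.* See Appendix B. ∎

Taking $B=W=[1,T]$ and $\mu\to0$ shows that $x^\star$ is almost surely unique. We also use the lemma with $\mu=\frac12$ and a long block $B$. The probability is then small, but the growth outweighs the cost of splicing.

### B. Meeting of Near-Optimal Paths

Let $b=2^{14}K^3$. Call an interval $J$ of $2bk^3$ times *rigid* if it contains a window $W'$ with the following property. For every window $I\supset J$ and all paths $x,x'$ on $I$, some cut $s$ of $W'$ satisfies
$$D_s(x-x')\le2^{-9}\Big[\Delta_I(x)+\Delta_I(x')+2^{-10k}\big(\Delta_{W'}(x)+\Delta_{W'}(x')\big)\Big].\tag{3}$$

**Lemma 4 (Rigidity).** *Each such interval is rigid with probability at least $1-Ce^{-ck}$.*

*Proof.* Split $J$ into $k$ windows, each made of $k^2$ blocks of length $2b$. For one such window $W'$, let $Y$ be the fraction of its blocks that are $\frac12$-good in $W'$. Lemma 3 gives $\mathbb E[Y\mid\mathcal F]\ge\pi$, where $\pi\le 1$ depends only on $(\xi_s)_{s\in W'}$ and $\mathbb E\pi\ge p:=e^{-Cb}$. Since $Y\le1$,
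$$\mathbb P(Y<p/2\mid\mathcal F)\le1-\pi+p/2 .$$
Given $\mathcal F$, the $k$ windows are independent, and their variables $\pi$ are independent of each other. Hence some window has $Y\ge p/2$, except with probability $(1-p/2)^k$. For large $k$, that window $W'$ has good blocks $B_1<\dots<B_{2m}$ with $m=10k$.

Given $x$, we construct paths $x^{(i)}$ on $W'$ that agree with $x$ on $B_i$, on $B_{2m+1-i}$, and between them. Start from $x^{(1)}=x$, and write $E_i=\Delta_{W'}(x^{(i)})$.

By (2), $|x-x^{W'}|^2\le8KE_i$ on each of these two blocks. Each consists of $b$ disjoint cuts, so each has a cut with $D_s(x-x^{W'})\le2^{-11}E_i$. Let $x^{(i+1)}$ equal $x$ between these cuts and $x^{W'}$ elsewhere. Lemma 2 gives $E_{i+1}\le\Delta_I(x)+E_i/2$. Therefore
$$|x-x^{W'}|_{B_m}^2\le8KE_m\le16K\big(\Delta_I(x)+2^{-m}\Delta_{W'}(x)\big).$$
The same bound holds for $x'$, on the same block. Thus $|x-x'|_{B_m}^2$ is at most $32K$ times the bracket in (3). The best of the $b$ cuts of $B_m$ satisfies (3). ∎

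### C. Near-Ties and Degenerate Signs

For a cut $s$ of $W$, let $\mathcal N_s(\eta)$ be the least number of balls of radius $\sqrt\eta$ that cover $\{(x_s,x_{s+1}):\Delta_W(x)\le\eta\}$.

**Lemma 5 (Second moment).** *For every $\eta>0$, $\mathbb E\,\mathcal N_s(\eta)^2\le C|W|^C$.*

*Proof.* See Appendix C. ∎

The second moment is what lets us bound the work done on the rare events where a test fails.

**Lemma 6 (Nondegenerate signs).** *For every $t$ and $\delta>0$, $\mathbb P(\kappa_t\le\delta)\le C\delta^{1/8}$.*

*Proof.* See Appendix D. ∎

## III. Estimation of One State by Certified Dynamic Programming

### A. Preprocessing

**Lemma 7 (Rough estimate).** *In $O(T)$ expected operations one can compute a path $\bar x$ and the numbers*
$$S_t=\sum_{s=1}^T\theta^{|s-t|}\big(1+|z_s-f_s(\bar x)|^2\big),$$
*and these satisfy $\mathbb Ee^{cS_t}\le C$.*

*Proof.* See Appendix E. ∎

A *scale* is an integer $k\ge k_0$, where $k_0=k_0(K)$ is sufficiently large. Put $N=4bk^4$. Given a *core* interval of at most $N$ times, its *padded window* $W$ extends it by $N$ times on each side, truncated to $[1,T]$. A side is *open* if $W$ does not reach the end of the horizon there. We divide the padding on each open side into $2k$ *strips* of length $2bk^3$, numbered $0,\dots,2k-1$ from the outside.

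Call $W$ *tame* if $S_t\le N$ on $W$. This fails with probability at most $Ce^{-ck}$. If $W$ is tame, then for every subwindow $W'$,
$$|x-\bar x|_W^2+|z-f(x)|_W^2+\Delta_{W'}(x)\le C\big(N^2+\Delta_W(x)\big),\tag{4}$$
$$\Delta_W(x)\le CN^2\quad\text{whenever }|x-x^\star|_W\le1.\tag{5}$$
Indeed, Lemma 1(b) bounds the first two terms of (4). Applied on $W'$, together with Assumption 1, it also gives $\Delta_{W'}(x)\le C(N^2+|x-\bar x|_W^2)$. Finally, Lemma 1(a) on $[1,T]$ gives $|x^\star-\bar x|_W^2\le CN^2$.

### B. The Local Solver

Let $W$ be tame. At *level* $j\ge0$ we use the grid of half-open cubes of side $\delta_j=2^{-j}/N$ and the tolerance $\eta_j=4^{-j}N^4$. The *nodes* of a cube at time $s$ are the vertices of the intersections of its closure with the closed sign cones. There are at most $C$ of them.

Each cut carries a list of pairs of cubes. An *admissible path* chooses a cube and one of its nodes at each time, so that consecutive cubes form listed pairs.

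At level $0$, list all pairs of cubes within distance $N^3$ of $\bar x_s$ and $\bar x_{s+1}$. At level $j$, keep a pair if it is used by an admissible path whose cost is within $2\eta_j$ of the best admissible cost. The children of the kept pairs form the lists of level $j+1$. By forward and backward dynamic programming, the work at each level is linear in the total length of the lists.

**Lemma 8 (Enclosure).** *If $\Delta_W(x)\le\eta_j$, then some level-$j$ admissible path $X$ satisfies $F_W(X)\le F_W(x)+\eta_j$ and $\max_s|X_s-x_s|\le\sqrt n\,\delta_j$. At most $CN^{6n}\mathcal N_s(3\eta_j)$ pairs are kept at cut $s$.*

*Proof.* Each $x_s$ is the mean of a random node $X_s$ of its cube that lies in the closure of its sign cone. The $L_1$ term is linear there, so its mean is unchanged. The first-order Taylor term of the smooth part also has mean zero. By (4), the remainder is at most $CN^3\delta_j^2\le\eta_j$. Hence some choice of $X$ has the stated cost.

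By (4), the cubes of $x$ are listed at level $0$. If they are listed at level $j$ and $\Delta_W(x)\le\eta_j$, then $X$ is admissible and $\Delta_W(X)\le2\eta_j$, so they are kept. Induction proves the first claim.

Taking $x=x^W$ shows that the best admissible path has gap at most $\eta_j$. Every kept pair thus meets a path of gap at most $3\eta_j$. The count follows from $\sqrt{\eta_j}/\delta_j=N^3$. ∎

> **Algorithm 1: Local$(t,k)$**
>
> 1. Let $W$ be the padded window of $\{t\}$. If it is not tame, go to step 6.
> 2. Compute levels $0,\dots,2k+1$, and let $\hat x$ be the best admissible path at the last level. Call a level-$j$ admissible path $X$ a *rival* if $F_W(X)\le F_W(\hat x)+2\eta_j$.
> 3. For each $j<2k$ and each open side, test that every level-$j$ rival has a cut $s$ in strip $j$ with $D_s(X-\hat x)\le\eta_j/64$.
> 4. Test that every level-$2k$ rival has $|X_t-\hat x_t|\le2^{-k-1}$.
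> 5. If all tests pass, return $\hat x_t$.
> 6. Increase $k$ by one and go to step 1.

Each test is one shortest-path computation, performed after deleting the transitions or nodes that satisfy the tested inequality.

### C. Convergence of the Local Solver

**Theorem 2 (Certified single states).** *For arbitrary data, any output of Local$(t,k)$ is within $2^{-k}$ of $x_t^\star$. Under Assumption 3, its operation count has $L^{3/2}$ norm at most $Ck^C$, independently of $T$.*

*Proof.* Suppose that the tests pass at scale $k$. We construct paths $x^{(j)}$ on $W$ with $\Delta_W(x^{(j)})\le\eta_j$ that agree with $x^\star$ outside the strips numbered below $j$. By (5), we can take $x^{(0)}=x^\star$.

Given $x^{(j)}$, Lemma 8 provides a rival $X$ close to it. Step 3 then gives, in strip $j$ of each open side, a cut with
$$D_s(x^\star-\hat x)\le\eta_j/32+C\delta_j^2\le\eta_j/16 .$$
Let $x^{(j+1)}$ equal $x^\star$ inside these cuts and $\hat x$ outside. Since $\Delta_W(\hat x)\le\eta_{2k+1}\le\eta_j/16$, Lemma 2 with $I=[1,T]$ gives
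$$\Delta_W(x^{(j+1)})\le3\eta_j/16\le\eta_{j+1}.$$
Applying Lemma 8 and step 4 to $x^{(2k)}$ yields $|x_t^\star-\hat x_t|\le2^{-k-1}+\sqrt n\,\delta_{2k}\le2^{-k}$.

Next, suppose that $W$ is tame, that all strips are rigid, and that a fixed window of length $\nu$ containing $t$ is $2^{-k}$-good in $W$. This has probability at least $1-Ce^{-ck}$. Level-$j$ rivals have gap at most $3\eta_j$. For large $k$, (3) and (4) give a cut in strip $j$ with $D_s(X-\hat x)\le5\cdot2^{-9}\eta_j$, so step 3 passes. By (2), level-$2k$ rivals satisfy $|X_t-\hat x_t|^2\le CN^42^{-3k}$, so step 4 passes.

By Lemmas 5 and 8, the work at scale $l$ has $L^2$ norm at most $Cl^C$. For $l>k$, that work is done only if scale $l-1$ fails. Hölder's inequality bounds the $L^{3/2}$ norm of the total by
$$Ck^C+\sum_{l>k}Cl^Ce^{-cl/6}\le Ck^C.\qquad∎$$

## IV. Trajectory Estimation by Iterated Smoothing

### A. The Global Solver

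Let $H$ be the Hessian of $G$ at the current path $\hat x$, in orthonormal bases of the $L_t$. For a padded window $W$, let $H_W$ be the corresponding principal submatrix. Let $H_{W\partial}$ be the block that couples $W$ to its at most two outer neighbors.

> **Algorithm 2: Global smoother**
>
> 1. Preprocess as in Lemma 7.
> 2. For each $t$, try $k=k_0,k_0+1,\dots$ as follows. Compute $\hat x_s=\text{Local}(s,k)$ for $|s-t|\le1$, and put $\hat w_t=\hat x_t-\nabla_t\varphi(\hat x)$. Stop when $S_t\le k$ and $\hat w_t$ is farther than $2^{-k/2}$ from the cell boundaries. Record the signs of its cell.
> 3. Set $k=k_0$. Let each $\hat x_t$ be the projection of Local$(t,k)$ onto $L_t$.
> 4. While $2^{-k}>\varepsilon$, put $k'=\lfloor3k/2\rfloor$ and split $[1,T]$ into cores of length $N$, the last possibly shorter. For each core, test that
>    - its padded window $W$ is tame;
>    - $H_W\succ2^{-k/4}I$;
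>    - each block row of $H_W^{-1}H_{W\partial}$ in the core has Frobenius norm at most $2^{-k}$.
>
>    If so, take the new values on the core from the smoother step $x^+=\hat x_W-H_W^{-1}(\nabla G(\hat x))_W$. Otherwise, take the projections of Local$(t,k')$. When all cores are done, update $\hat x$ and set $k=k'$.
> 5. Return $\hat x$ and the signs.

Block elimination carries out the tests and the smoother step in $O(|W|)$ operations. Each time belongs to at most three padded windows.

### B. Convergence of the Global Solver

**Lemma 9 (One round).** *Suppose that the signs are correct and $\max_t|\hat x_t-x_t^\star|\le2^{-k}$. After one round of step 4, the error is at most $2^{-k'}$. For each core, the tests pass outside an event of probability at most $Ce^{-ck}$.*

*Proof.* Where a test fails, Theorem 2 gives the error bound. Otherwise, put $e=\hat x-x^\star$. Since $\nabla G(x^\star)=0$, tameness and Assumption 1 give
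$$(\nabla G(\hat x))_W=H_We_W+H_{W\partial}e_\partial+r,\qquad |r|\le Ck^C4^{-k}.$$
Hence $x^+-x_W^\star=-H_W^{-1}(H_{W\partial}e_\partial+r)$. At each time in the core, its norm is at most $2\cdot4^{-k}+Ck^C2^{-7k/4}\le2^{-k'}$.

For the probability bound, we may take $k$ large. By Lemmas 3, 4, 6, and 7, the following hold with probability at least $1-Ce^{-ck}$:

- $W$ is tame and is $2^{-k/8}$-good in $[1,T]$;
- all strips are rigid;
- $\kappa_s>2^{-k}$ for all $s\in W$.

By (2), the Hessian $H_W^\star$ at $x^\star$ satisfies $H_W^\star\succeq c2^{-k/8}I$. Since $\|H_W-H_W^\star\|\le Ck^C2^{-k}$, the second test passes.

Let $d\in\bigoplus_{s\in W}L_s$ be a unit vector. The path $x=x^\star+2^{-k}d$ has the signs of $x^\star$, so
$$\Delta_{[1,T]}(x)\le\tfrac12\,4^{-k}\|d\|_H^2+Ck^C8^{-k}\le4^{-k}\|d\|_H^2 .$$
Apply (3) to $x$ and $x^\star$, and bound its last term by (4) and (5). It follows that every strip has a cut with
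$$D_s(d)\le2^{-8}\|d\|_H^2.\tag{6}$$
By homogeneity, this holds for every $d\in\bigoplus_{s\in W}L_s$.

Now let $d$ be a column of $H_W^{-1}H_{W\partial}$. Then $\|d\|_H^2\le C2^{k/4}$, and $H_Wd$ vanishes except at the open ends of $W$. Put $d^{(0)}=d$. Given $d^{(j)}$, apply (6) to it in strip $j$ of each open side. Let $d^{(j+1)}$ equal $d$ inside the resulting cuts and zero outside. Since $\langle d^{(j+1)},H_Wd\rangle=0$,
$$\|d^{(j+1)}\|_H^2=\big\langle d^{(j+1)},H_W(d^{(j+1)}-d)\big\rangle\le\sum_{\text{cuts}}D_s(d)\le\tfrac14\|d^{(j)}\|_H^2 .$$
After $2k$ steps, $|d_t|^2\le C2^{k/2}4^{-2k}$ on the core. Thus the third test passes. ∎

### C. Computational Complexity

*Proof of Theorem 1.* Consider step 2. If $S_t\le k$, then Lemma 1(a) bounds the residuals of $x^\star$ at $t$ and $t+1$ by $C\sqrt k$. Hence
$$|\hat w_t-w_t|\le C\sqrt k\,2^{-k}\le2^{-k/2},$$
and the recorded signs are correct. Theorem 2 and Lemma 9 now prove the first assertion.

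Trial $k$ of step 2 can fail only if $S_t>k$ or $\kappa_t\le2^{1-k/2}$. By Lemmas 6 and 7, this has probability at most $Ce^{-ck}$. By Theorem 2 and Hölder's inequality, a call to Local at scale $O(k)$ that is made only on an event of this probability has expected cost at most $Ck^Ce^{-ck/3}$. By Lemma 9, the same bound applies to the calls in step 4.

Summing over all $t$ and $k$, the preprocessing and all calls to Local together cost at most $CT$ in expectation. The remaining work is $O(T)$ per round, and there are $O(\log\log(1/\varepsilon))$ rounds. Uniqueness was shown after Lemma 3. ∎

For a linear model, $G$ is a strictly convex quadratic. Steps 1 and 2 followed by one smoother pass then give $x^\star$ exactly, in $O(T)$ expected operations.

The noise cannot be dispensed with. The next proof adapts the familiar encoding of subset sums along a chain (see, e.g., [4]).

**Proposition 1 (Hardness without noise).** *For an absolute constant $K$ and $n=2$, finding a path within $1/2$ of a global minimizer at every time is NP-hard under Assumptions 1 and 2.*

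*Proof.* Take a PARTITION instance $c_1,\dots,c_{T-1}>0$, normalized to sum $1$. Let $\chi$ be smooth and nondecreasing, zero on $[-1,1]$, and of slope $1$ outside $[-2,2]$. Let $\omega$ be smooth and compactly supported, with $\omega(\beta)=(\beta^2-5)/2$ on $[-2,2]$.

Use the state $(\alpha,\beta)$, unit covariances, zero data, and $\Omega_t=0$. Set
$$a_{t+1}=(\alpha+c_t\beta,\,0),\qquad h_t=(\cos\alpha,\sin\alpha,\chi(\alpha),\beta,\omega(\beta))\qquad(t<T),$$
and $h_T=(\alpha,0,0,\beta,\omega(\beta))$. These sensors are uniformly bi-Lipschitz.

We have $2\beta^2+\omega(\beta)^2\ge6$, with equality exactly at $\beta=\pm1$. Hence $2F\ge7T-1$. Equality forces $\beta_t=\pm1$, $\alpha_1=\alpha_T=0$, and $\alpha_{t+1}=\alpha_t+c_t\beta_t$, and every partition attains it. If a partition exists, it can therefore be read from the signs of the approximate $\beta_t$. ∎

## V. Conclusion

On noisy data, certified global minimization of the $L_1$-regularized nonlinear smoothing objective has the same order of cost as a rapidly convergent local smoother. The result is theoretical: the constants in our proof grow at least exponentially with the state dimension and deteriorate as $\sigma\to0$. Partially observed models with exactly known inputs are not covered, and neither are models with unbounded derivatives.

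## Appendix A: Proof of Lemma 1

Put $e=x-\bar x$, and let $\omega_s=\theta^{|s-t|}$ with $\frac12\le\theta\le1$. Summing Assumption 2 over subwindows gives, with $C$ independent of $\theta$,
$$\sum_s\omega_s|e_s|^2\le C\sum_s\omega_s\big(|z_s-f_s(x)|^2+\zeta_s^2\big).\tag{7}$$
Part (b) follows from (7) with $\theta=1$, Young's inequality, and
$$\tilde F(x)-\tilde F(\bar x)\ge\tfrac14|z-f(x)|_W^2-\tfrac12\sum_s\zeta_s^2-C\sum_s|e_s| .$$

For (a), let $J_j=W\cap[t-j,t+j]$. Replacing the minimizer $x$ by $\bar x$ on $J_j$ cannot lower $\tilde F$. Therefore
$$\tfrac14\sum_{J_j}|z_s-f_s(x)|^2\le\sum_{J_{j+1}}\zeta_s^2+C\sum_{J_j}|e_s|+C\sum_{J_{j+1}\setminus J_j}|e_s|^2 .$$
Multiply by $(1-\theta)\theta^j$, sum over $j\ge0$, and use (7). This gives
$$\sum_s\omega_s|e_s|^2\le C\sum_s\omega_s\big(\zeta_s^2+|e_s|+(1-\theta)|e_s|^2\big).$$
For $\theta<1$ close to $1$, the last term is absorbed on the left. Young's inequality handles the middle term. ∎

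## Appendix B: Proof of Lemma 3

Let $\gamma\in\mathbb R^d$ collect the noise $\sigma g$ in the noisy coordinates of the window $B$. Let $\rho(x)$ collect the same coordinates of $f(x)-\bar z$. Condition on $\mathcal F$ and on all other noise. Then
$$F_W(x;\gamma)=\Phi(x)+\tfrac12|\gamma-\rho(x)|^2,\tag{8}$$
where $\Phi$ does not depend on $\gamma$.

Put $\tilde F=F_W-\frac\mu2|\rho|^2$. Up to a constant, this is $F_W$ with weight $1-\mu$ on these coordinates and with $\gamma$ replaced by $\gamma/(1-\mu)$. So Lemma 1 applies to it. Let $\tilde x$ be a minimizer and $\tilde\rho(\gamma)=\rho(\tilde x)$.

The vector $\tilde\rho(\gamma)$ is a subgradient of the finite convex function $\gamma\mapsto\max_x[\langle\gamma,\rho(x)\rangle-\tilde F(x;0)]$. It is therefore monotone, and it is uniquely defined on a Borel set of full measure. On this set define $\Psi(\gamma)=\gamma+\mu\tilde\rho(\gamma)$. Expanding the squares gives
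$$F_W(x;\Psi(\gamma))=\tilde F(x;\gamma)+\tfrac\mu2|\rho(x)-\rho(\tilde x)|^2+\text{const}.$$
Covering $B$ by windows of length $\nu$ with overlap at most two gives $|x-\tilde x|_B^2\le2K|\rho(x)-\rho(\tilde x)|^2$. Hence $B$ is $\mu$-good whenever the noise lies in the range of $\Psi$.

By monotonicity, $|\Psi(\gamma)-\Psi(\gamma')|\ge|\gamma-\gamma'|$. So $\Psi$ is injective and does not decrease Lebesgue measure. If $\phi$ is the density of $\gamma$, the range of $\Psi$ has probability at least
$$\int\phi(\Psi(\gamma))\,d\gamma=\mathbb E_\gamma\exp\Big(-\frac{2\mu\langle\gamma,\tilde\rho\rangle+\mu^2|\tilde\rho|^2}{2\sigma^2}\Big).$$
Average over the other noise and apply Jensen's inequality. The result is at least $\exp(-C\mu\,\mathbb E[|\gamma|^2+|\tilde\rho|^2\mid\mathcal F])$.

Finally, $|\tilde\rho|^2\le C\sum_{t\in B}(|\tilde x_t-x_t^\circ|^2+\xi_t^2)$, and Lemma 1(a) with $\bar x=x^\circ$ gives the stated bound. A second use of Jensen's inequality bounds its mean. ∎

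## Appendix C: Proof of Lemma 5

For $\eta>1$, Lemma 1(b) with $\bar x=x^\circ$ gives
$$\mathcal N_s(\eta)\le C\Big(\sum_{t\in W}(1+\xi_t^2+|g_t|^2)\Big)^{n},$$
which suffices. So let $\eta\le1$. Choose a window $B\subset W$ of length $\nu$ that contains the cut, and condition as in (8). Now $d\le C$. For $w\in\mathbb R^d$ define
$$E_\gamma(w)=\inf_x\big[\Delta_W(x)+\tfrac12|w-\gamma-\rho(x)|^2\big]\ge0 .$$
Expanding the squares shows that $E_\gamma(w)=U(w)-\langle\gamma,w\rangle+\text{const}(\gamma)$, where
$$U(w)=\inf_x\big[\Phi(x)-\Phi(x^\circ)+\tfrac12|\rho(x)|^2+\tfrac12|w-\rho(x)|^2\big].$$
Lemma 1(b) for $\Phi+\frac14|\rho|^2$ and the choice $x=x^\circ$ give
$$|w|^2/6-A\le U(w)\le|w|^2+A.$$
Here $A=C\sum_{t\in W}(1+|z_t-f_t(x^\circ)|^2)$, evaluated at $\gamma=0$.

Consider the smooth, strictly convex function
$$\Lambda(\gamma)=\eta\log\int e^{(\langle\gamma,w\rangle-U(w))/\eta}\,dw .$$
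The bounds on $U$ give $|\Lambda(\gamma)|\le C(A+|\gamma|^2)$. By convexity, $|\nabla\Lambda(\gamma)|$ obeys a bound of the same form.

Let $Z=\int e^{-E_\gamma/\eta}dw$. The probability density $e^{-E_\gamma/\eta}/Z$ has covariance $\eta\nabla^2\Lambda(\gamma)$. It is at most $1/Z$, so its entropy is at least $\log Z$. Since Gaussians maximize entropy for a given covariance,
$$Z^2\le(2\pi e\eta)^d\det\nabla^2\Lambda(\gamma).$$

Take a maximal $\sqrt\eta$-separated subset of $\{\rho(x):\Delta_W(x)\le\eta\}$, with $M$ points. Assumption 2 gives $\mathcal N_s(\eta)\le CM$. After translation by $\gamma$, these points are the centers of disjoint open balls of radius $\sqrt\eta/2$ on which $E_\gamma\le2\eta$. Thus $Z\ge cM\eta^{d/2}$, and
$$\mathcal N_s(\eta)^2\le C\det\nabla^2\Lambda(\gamma).$$

The map $\nabla\Lambda$ is injective, so a change of variables gives
$$\int_{|\gamma|\le R}\det\nabla^2\Lambda\,d\gamma=\operatorname{vol}\nabla\Lambda(\{|\gamma|\le R\})\le C(A+R^2)^d .$$
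Summing over unit shells against the Gaussian density bounds the conditional second moment by $CA^d$. Finally, $\mathbb EA^d\le C|W|^d$. ∎

## Appendix D: Proof of Lemma 6

A facet of a closed cell is the sum of a facet of one of $\overline{\mathcal C}$, $Z_{\mathcal C}$ and the whole of the other. In both cases its unit normal $\ell$ is orthogonal to the cone summand, and $\langle\ell,\cdot\rangle$ is constant on the polytope summand. Both $\operatorname{prox}_{\psi_t}$ and $\mathrm{id}-\operatorname{prox}_{\psi_t}$ are nonexpansive. Hence $\kappa_t\le\delta$ implies, for one of at most $C$ deterministic pairs $(\ell,\tau)$,
$$|\langle\ell,x_t^\star\rangle|\le\delta,\qquad|\langle\ell,p_t\rangle-\tau|\le\delta.\tag{9}$$

Fix the pair and a small $\mu>0$. Let $V\ni t$ be a window of length $\nu$, and let $B$ consist of $V$ and its neighbors. Condition on everything except the noise $\gamma$ in the noisy coordinates of $V$, and define $\rho$ for $V$ as in (8). Let $\mathcal A$ be the set of $\gamma$ for which

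- (9) holds;
- $B$ is $\mu$-good in $[1,T]$;
- the residuals of $x^\star$ at $t$ and $t+1$ are at most $1/\mu$.

By Lemma 3, Lemma 1(a), and Markov's inequality, the last two conditions fail with unconditional probability at most $C\mu$.

Let $\gamma,\gamma'\in\mathcal A$ have minimizers $x,x'$, and put $r=|x'-x|_B$. Growth at $\gamma$ and optimality at $\gamma'$ give
$$c\mu r^2\le\langle\gamma'-\gamma,\rho(x')-\rho(x)\rangle.\tag{10}$$
In particular, $r\le C|\gamma'-\gamma|/\mu$.

Take a grid cube $\mathcal Q$ of side $\mu^4$ that meets $\mathcal A$. On $B$, all minimizers for $\gamma\in\mathcal A\cap\mathcal Q$ lie within $C\mu^3$ of one of them, say $x^0$. By Assumptions 1 and 2, there is a vector $e$ with $c\le|e|\le C$ such that $D\rho(x^0)^\top e$ equals $\ell$ at time $t$ and vanishes at other times.

Suppose that $\gamma$ and $\gamma'=\gamma+\alpha e$ both lie in $\mathcal A\cap\mathcal Q$, with $\alpha>0$. Then (9) and (10) give $c\mu r^2\le\alpha(2\delta+C\mu^3r)$, and so
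$$r\le C\sqrt{\alpha\delta/\mu}+C\alpha\mu^2 .$$
Changing the path from $x$ to $x'$ changes $p_t$ by at most $Cr/\mu$. Changing the noise then adds $\alpha(D\rho(x')^\top e)_t$. The second inequality in (9) therefore gives
$$\alpha(1-C\mu^3)\le2\delta+C\sqrt{\alpha\delta/\mu^3}+C\alpha\mu .$$
For small $\mu$, it follows that $\alpha\le C\delta/\mu^3$.

By Fubini's theorem along $e$, the set $\mathcal A$ fills at most a fraction $C\delta/\mu^7$ of each cube. The Gaussian density has bounded upper Riemann sums, so $\mathbb P(\mathcal A)\le C\delta/\mu^7$. Taking $\mu=\delta^{1/8}$ proves the lemma for small $\delta$, and enlarging $C$ covers the remaining values. ∎

## Appendix E: Proof of Lemma 7

Put $\zeta_t=|z_t-f_t(x^\circ)|$. Split the horizon into consecutive windows $B$ of length less than $2\nu$. For some $L=L(K)$, the misfit $m(x)=|z-f(x)|_B$ is $L$-Lipschitz and satisfies $|x-x'|_B\le L(m(x)+m(x'))$.

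Start on $B$ from the path obtained by running $x_t=a_t(x_{t-1})+u_t$ forward from the previous estimate. While the current misfit $m$ exceeds $1$, search a net of covering radius $m/(4L)$ in the ball of radius $2Lm$ around the current path. The net has at most $C$ points. Move to a point of misfit at most $m/2$ if there is one, and otherwise stop.

If $m(x^\circ)\le m/4$, such a point exists. The final misfit is therefore at most $\max(1,4m(x^\circ))$, and
$$|\bar x-x^\circ|_B\le C\Big(1+\sum_{t\in B}\zeta_t\Big).$$
It follows that the starting misfit on the next window is at most $C(1+\sum\zeta_t)$, with the sum over both windows. The expected number of halvings per window is thus bounded.

Two linear recursions compute all the $S_t$. The bound above gives $S_t\le C\sum_s\theta^{|s-t|}(1+\zeta_s^2)$. Since $\zeta_s\le\xi_s+\sigma|g_s|$, Jensen's inequality yields $\mathbb Ee^{cS_t}\le C$. ∎
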